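# Sharp Basin Stability for Preconditioned SGD: Attraction Radii, Escape Rates, and Conditional Noise Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned stochastic gradient descent (SGD) makes rapid progress inside a Polyak–Łojasiewicz (PL) basin, but only while the noise lets it stay there. We determine the worst-case rate of escape. Suppose the stochastic gradients are unbiased and have $p$-th moment level $K$ in the preconditioned norm, for any $p>1$. For small stepsizes $\alpha_k$, the iterates survive to time $T$ with probability at least
$$(1-o(1))\exp\Big(-(1+o(1))\,K R_*^{-p}\sum_{k<T}\alpha_k^p\Big),$$
uniformly in the horizon and the dimension. Here $R_*$ is the distance from the minimizers to the set of points whose gradient flow leaves the basin. The constant $KR_*^{-p}$ is optimal for every objective. We also prove that the last iterate, conditioned on survival, obeys a rate-plus-floor bound at every horizon. These results strengthen the basin theorem of Scott et al. (2026) and need neither its overshoot hypothesis nor its conditional-moment hypothesis.

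## 1 Introduction

SGD spends the late stage of training near a set of minimizers, where a preconditioner can change both the curvature and the noise it encounters. For a symmetric positive definite matrix $\mathbf M$ and stochastic gradients $g_k$, the update is
$$w_{k+1}=w_k-\alpha_k\mathbf M^{-1}g_k. \tag{1}$$
A local theory has to say how long the iterates remain near the minimizers and how accurate they are while they do.

Scott et al. (2026, Theorems 3.5 and 3.6) address both questions in a PL basin of radius $r$. Let $\tau$ be the exit time, $f=F-F_*$ the optimality gap, $B$ the barrier height, $\hat L$ the smoothness constant, and $K$ the second-moment noise level. Their bounds are
$$\mathbb P(\tau>T)\ge 1-\frac{f(w_1)}{B}-\frac{\hat LK}{2B}\sum_{k<T}\alpha_k^2-\sum_{k<T}\delta_k \tag{2}$$
and, for a constant stepsize with contraction rate $\rho$ and noise floor $C$,
$$\mathbb E[f(w_k)\mid\tau>T]\le C+(1-\rho)^{k-1}(f(w_1)-C),\qquad k\le T. \tag{3}$$
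The numbers $\delta_k$ come from a hypothesis on steps that overshoot a larger neighborhood. Bound (3) also assumes that the moment conditions remain valid *after conditioning on future survival*. That assumption can fail for a scalar quadratic with i.i.d. additive noise (Section 4.3).

Bound (2) becomes vacuous after order $\alpha^{-2}$ steps. It loses $f(w_1)/B$ however small the stepsize is, and its escape term contains a condition number even for convex objectives.

**Main contributions.**

1. **Conditional convergence at every horizon.** Without the two extra hypotheses, we prove (3) for the last iterate, even when survival is exponentially unlikely (Theorem 3.2). For earlier iterates we prove it up to an explicit factor, and we show that such a factor is necessary.
2. **Stability for every moment order.** We obtain an escape rate of $(1+o(1))K\alpha_k^p/R^p$ per step for every $p>1$, where $R$ is an attraction radius. The initialization loss falls to $O(\alpha_1^{p-1})$ (Theorem 3.3). The noise may depend on the whole past, and the minimizer set need not be isolated, smooth, or bounded.
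3. **Optimality for each objective.** For unbiased gradients, the constant $K/R_*^p$ cannot be improved for any admissible objective. At an isolated minimizer, the worst-case mean exit time is asymptotic to $R_*^p/(K\alpha^p)$ (Theorem 3.4).

## 2 Related work

Local analyses of SGD show that the iterates stay near minimizers with high probability and converge on that event. Mertikopoulos et al. (2020) treat nondegenerate minimizers, Fehrman et al. (2020) treat manifolds of minimizers, and Weissmann et al. (2024) assume local gradient domination. Kassing and Kruse (2026) obtain optimal asymptotic convergence rates under a local PL condition. Apart from (2), the closest exit bound is that of Ko and Li (2022). It is roughly $(\operatorname{dist}(w_1,\mathcal S)^2+K\sum\alpha_k^2)/r^2$, and it requires that the negative gradient never point away from the nearest minimizer.

Lock-in estimates in stochastic approximation address the same event. With moments of order $p\ge2$, the classical estimates involve $\sum\alpha_k^{1+p/2}$ (Benaïm, 1999; Faure and Roth, 2010). Exponential tails give stronger bounds (Kamal, 2010). Nguyen et al. (2026) prove almost sure convergence under a global drift condition when $\sum\alpha_k^p<\infty$, and they use rare jumps to show that this exponent is tight. Our lower bound also uses rare jumps. Li et al. (2026) prove moment bounds of order $\alpha^{p-1}$ for infinite-variance SGD under a dissipativity condition.

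The idea that heavy-tailed escape occurs through one large jump, and so depends on basin width, is due to Imkeller and Pavlyukevich (2006). Wang and Rhee (2023) derive exact exit laws for recursions driven by i.i.d. regularly varying noise near a stable point. We assume only a conditional moment bound and identify the exact worst case over that class.

Two of our tools are classical. The product form of a survival bound goes back to Kushner (1967, Chapter III). The description of invariant sets through nearest-point normals comes from nonsmooth control theory (Clarke et al., 1998).

## 3 Preconditioned SGD stability analysis

We begin with second moments, where the comparison with (2) and (3) is direct, and then turn to the sharp escape rate. Proofs are in Appendix B.

### 3.1 Convergence conditioned on survival

Let $\mathcal U\subseteq\mathbb R^d$ be open, and let $\mathcal S=\arg\min_{\mathcal U}F$ be nonempty with minimum value $F_*$. Write
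$$f=F-F_*,\qquad \|x\|_{\mathbf M}^2=x^\top\mathbf Mx,\qquad D(w)=\operatorname{dist}_{\mathbf M}(w,\mathcal S).$$
The basin is $\mathcal N_r=\{D\le r\}$, with $r>0$ and $\mathcal N_r\ne\mathbb R^d$. The initial point and the stepsizes are deterministic. Each $g_k$ is $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$, and $\bar g_k=\mathbb E[g_k\mid\mathcal F_k]$.

**Geometric assumptions.**

**Assumption 1 (PL).** On $\mathcal N_r$, $\|\nabla F\|_{\mathbf M^{-1}}^2\ge2\hat\mu f$, where $\hat\mu>0$.

**Assumption 2 (Smoothness).** On an open convex set $\mathcal V$ with $\mathcal N_r\subset\mathcal V\subseteq\mathcal U$, we have $\|\nabla F(w)-\nabla F(w')\|_{\mathbf M^{-1}}\le\hat L\|w-w'\|_{\mathbf M}$.

**Assumption 3 (Quadratic growth).** On $\mathcal N_r$, $f\ge\frac12\alpha_{\rm QG}D^2$, where $\alpha_{\rm QG}>0$.

**Noise assumption.**

**Assumption 4 (Moments of order $p>1$).** For constants $\mu\in(0,1]$ and $K,K_G\ge0$, on the event $\{w_k\in\mathcal N_r\}$,
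$$\langle\nabla F(w_k),\bar g_k\rangle_{\mathbf M^{-1}}\ge\mu\|\nabla F(w_k)\|_{\mathbf M^{-1}}^2,\qquad
\mathbb E\big[\|g_k\|_{\mathbf M^{-1}}^p\mid\mathcal F_k\big]\le K+K_G\|\nabla F(w_k)\|_{\mathbf M^{-1}}^p.$$

The gradients are *unbiased* if $\bar g_k=\nabla F(w_k)$ on that event. For $p=2$, Assumptions 1–4 are implied by the hypotheses of Scott et al. Define
$$B=\tfrac12\alpha_{\rm QG}r^2,\qquad \kappa=\hat L/\alpha_{\rm QG},\qquad \rho_k=\alpha_k\mu\hat\mu.$$

Two subsets of the basin will matter:
$$\mathcal B=\{w\in\mathcal N_r:f(w)<B\},$$
$$\mathcal A=\{w:\text{the solution of }\dot x=-\mathbf M^{-1}\nabla F(x),\ x(0)=w,\text{ stays in }\mathcal N_r\text{ for all }t\ge0\}.$$
Let $\tau$ and $\sigma$ be the first indices at which the iterates lie outside $\mathcal N_r$ and $\mathcal B$, respectively, so that $\sigma\le\tau$. The *barrier radius* and the *attraction radius* are
$$R_{\mathcal B}=\operatorname{dist}_{\mathbf M}(\mathcal S,\mathcal B^c),\qquad R_*=\operatorname{dist}_{\mathbf M}(\mathcal S,\mathcal A^c).$$

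**Lemma 3.1.** Under Assumptions 1–3, $\mathcal B\subseteq\mathcal A$ and $r/\sqrt\kappa\le R_{\mathcal B}\le R_*\le r$. If $F$ is convex on $\mathcal V$, then $\mathcal A=\mathcal N_r$ and $R_*=r$.

**Theorem 3.2 (Convergence at every horizon).** Let Assumptions 1–4 hold with $p=2$, and let $w_1\in\mathcal B$. Set $\lambda_k=\alpha_k^2\hat LK/(2B)$, and suppose that $\alpha_k\hat LK_G\le\mu$ and $\lambda_k\le\rho_k<1$ for all $k$. Define
$$u_1=f(w_1),\qquad u_{k+1}=(1-\rho_k)u_k+\lambda_kB,\qquad \Pi_{k,T}=\Big(1-\frac{u_k}B\Big)\prod_{j=k}^{T-1}(1-\lambda_j).$$
Then the following hold for all $1\le k\le T$.

(a) $\mathbb P(\tau>T)\ge\mathbb P(\sigma>T)\ge\Pi_{1,T}>0$.

(b) With $\Omega_T=\{\sigma>T\}$,
$$\mathbb E[f(w_T)\mid\Omega_T]\le u_T,\qquad \mathbb E[f(w_k)\mid\Omega_T]\le\frac{u_k}{\Pi_{k,T}}, \tag{4}$$
$$\sum_{j<T}\rho_j\,\mathbb E[f(w_j)\mid\Omega_T]\le4B\log\frac1{\Pi_{1,T}}. \tag{5}$$

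(c) Put $b=\max\{f(w_1),B/2\}$ and $\chi=\kappa B/(B-b)$. Suppose also that
$$\alpha_j\chi\hat L\Big(K_G+\frac K{2\hat\mu B}\Big)\le\mu\quad\text{for all }j.$$
Then (b) holds for $\Omega_T=\{\tau>T\}$, with $2(1+\kappa)$ in place of $4$ in (5).

The condition $\lambda_k\le\rho_k$ says that the noise floor does not exceed the barrier. Part (a) dominates (2), has no overshoot term, and never becomes vacuous. It combines Kushner's argument with an inequality that controls overshoots of any size (Lemma A.1).

For a constant stepsize $\alpha$, the quantity $u_T$ equals the right side of (3) at $k=T$, with $C=\alpha\hat LK/(2\mu\hat\mu)$. By (5), the conditional time average is at most $4C/(1-\lambda_1)+O(1/T)$. For $\alpha_k=\beta/(\gamma+k)$ with $\beta\mu\hat\mu>1$, the standard induction gives $u_T=O(1/T)$ (Bottou et al., 2018, Theorem 4.7).

The last-iterate bound does not pay a factor $1/\mathbb P(\Omega_T)$. The reason is that an exiting trajectory can be assigned a loss above the current bound. Discarding it then cannot push the conditional mean above that bound.

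### 3.2 The sharp escape rate

Theorem 3.2(a) charges every increase of the objective against the barrier, although the drift repairs almost all of these increases. To leading order, the next theorem charges only the steps that cross the whole attraction radius.

**Theorem 3.3 (Basin stability).** Let Assumptions 1–4 hold with $p>1$ and $K>0$. Take $(\mathcal W,R)=(\mathcal B,R_{\mathcal B})$ or, if the gradients are unbiased, $(\mathcal W,R)=(\mathcal A,R_*)$.

For every $\varepsilon>0$ there are $\alpha_0,\Gamma>0$, depending only on $\varepsilon$ and $(p,r,\hat L,\hat\mu,\alpha_{\rm QG},\mu,K,K_G)$, with the following property. If $\alpha_0\ge\alpha_1\ge\alpha_2\ge\dots>0$ and $\operatorname{dist}_{\mathbf M}(w_1,\mathcal W^c)\ge\varepsilon r$, then for every $T\ge1$,
$$\mathbb P(\tau>T)\ \ge\ \big(1-\Gamma\alpha_1^{p-1}f(w_1)\big)\exp\Big(-(1+\varepsilon)\frac K{R^p}\sum_{k<T}\alpha_k^p\Big)>0. \tag{6}$$
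If also $f(w_1)\le B/2$, then $\mathbb E[f(w_T)\mid\tau>T]\le\tilde u_T$, where
$$\tilde u_1=f(w_1),\qquad \tilde u_{k+1}=(1-2\rho_k)\tilde u_k+\Gamma\alpha_k^{\min\{p,2\}}. \tag{7}$$

The gain over (2) depends on $p$.

- **For $p=2$,** Lemma 3.1 gives $K/R^2\le\hat LK/(2B)$. The improvement is a full factor $\kappa$ for convex objectives with unbiased gradients.
- **For $p>2$,** the guaranteed lifetime grows from order $\alpha^{-2}$ to order $\alpha^{-p}$. The iterates stay forever with positive probability whenever $\sum\alpha_k^p<\infty$, which includes $\alpha_k\propto k^{-1/2}$.
- **For $p<2$,** the variance may be infinite, and (2) does not apply.

In all three cases the initialization loss vanishes with the stepsize. With unbiased gradients, (6) also covers starting points in $\mathcal A$ that lie above the barrier.

For fixed $p$, our bounds on $1/\alpha_0$ and $\Gamma$ depend polynomially on $1/\varepsilon$ and the parameters when $\mathcal W=\mathcal B$ or when $F$ is convex. For a general set $\mathcal A$, they can be exponential in $\hat L/\hat\mu$.

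**Theorem 3.4 (Optimality for every objective).** Fix any $F$ satisfying Assumptions 1–3, and fix $p>1$, $K>0$, and $K_G\ge1$. For a constant stepsize $\alpha$, let $\mathcal P(\alpha,T)$ be the infimum of $\mathbb P(\tau>T)$ over $w_1\in\mathcal S$ and all unbiased gradients satisfying Assumption 4.

Let $\alpha\to0$ and $\alpha T\to\infty$. If either (i) $\alpha^pT\to0$ or (ii) $\mathcal S$ is a single point, then
$$\frac{-\log\mathcal P(\alpha,T)}{\alpha^pT}\longrightarrow\frac K{R_*^p}. \tag{8}$$
In case (ii), the infimum of $\mathbb E\tau$ over the same class is $(1+o(1))R_*^p/(K\alpha^p)$.

Case (i) shows that no objective admits a better constant in (6). Case (ii) shows that the exponent is exact at arbitrarily long horizons. The extremal gradients have the usual form $g(w_k,\xi_k)$ with i.i.d. samples. Their law depends on $\alpha$, so (8) describes the best guarantee that Assumption 4 can provide.

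### 3.3 Consequences for preconditioner design

For unbiased gradients, the worst-case stability of a choice $(\mathbf M,\alpha,r)$ is measured by the single number $\alpha^pK/R_*^p$. This number is unchanged by the rescaling $(\mathbf M,\alpha,r)\mapsto(c\mathbf M,c\alpha,\sqrt c\,r)$, which preserves both the algorithm and the basin.

Only the noise near the minimizers enters it. Suppose $p=2$ and the gradient covariance $\Sigma(w)$ is bounded on $\mathcal N_r$. For any $\theta\in(0,r)$, the gradient norm is bounded below on $\mathcal N_r\setminus\mathcal N_\theta$, so the noise there can be absorbed into $K_G$. One may therefore use any positive $K\ge\sup_{\mathcal N_\theta}\operatorname{tr}(\mathbf M^{-1}\Sigma)$. Conditioning still limits the admissible stepsize, but it affects the leading escape rate only through $R_*$.

## 4 Diagnostic models

### 4.1 Quadratic model

Let $F(w)=\frac12w^\top\mathbf Hw$ with $\mathbf H\succ0$ and $d\ge2$. Take $\hat L$ and $\hat\mu=\alpha_{\rm QG}$ to be the largest and smallest eigenvalues of $\mathbf M^{-1}\mathbf H$. Then $R_*=r$ and $R_{\mathcal B}=r/\sqrt\kappa$.

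With unbiased gradients and $p=2$, the exact worst-case escape rate is asymptotically $\alpha^2K/r^2$, whereas (2) charges at least $\kappa\alpha^2K/r^2$. For the unpreconditioned test quadratic of Scott et al., the ratio is $10^4$. Bias can restore the condition number, so the smaller radius in Theorem 3.3 is also needed.

**Proposition 4.1.** For this quadratic, fix $p>1$, $K>0$, and $\varepsilon>0$. There are a constant $K_G$ and, for each small $\alpha$, gradients satisfying Assumption 4 with $\mu=1$ such that, from $w_1=0$,
$$\liminf_{\alpha\to0,\ \alpha T\to\infty}\frac{-\log\mathbb P(\tau>T)}{\alpha^pT}\ge(1-\varepsilon)\frac K{R_{\mathcal B}^p}.$$

### 4.2 A nonconvex basin with $R_*<r$

Take $\mathbf M=\mathbf I$. In polar coordinates $(\varrho,\vartheta)$ on $\mathbb R^2$, let
$$F=\tfrac12\varrho^2\big(1+\tfrac12\cos u\big),\qquad u=\vartheta-8\log\varrho,\qquad F(0)=0.$$
The radial and angular components of the gradient are $\varrho(1+\frac12\cos u+2\sin u)$ and $-\frac14\varrho\sin u$. They never vanish together for $\varrho>0$, so periodicity in $u$ gives Assumption 1. The Hessian is bounded on $\mathbb R^2\setminus\{0\}$ and $F\ge\varrho^2/4$, which gives Assumptions 2 and 3.

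At a point with $\varrho=r$ and $\sin u=-1$, the gradient flow leaves the basin. Since $\mathcal A^c$ is open, $R_*<r$. Thus the geometric radius alone overestimates stability in this PL basin.

### 4.3 The effect of conditioning

Let $F(w)=w^2/2$ on $\mathbb R$, with $\mathbf M=r=1$ and a fixed $\alpha\le1/4$. Let $\pi>0$ be a small probability.

**The conditional-moment hypothesis can fail.** Let $g_k=w_k+3(\pi-\xi_k)/\alpha$, with i.i.d. $\xi_k\sim\operatorname{Bernoulli}(\pi)$, and let $w_1=-3\pi/\alpha$. Then $\{\tau>2\}=\{\xi_1=0\}$, and $g_1=0$ on this event. Since $F'(w_1)\ne0$, the conditioned alignment inequality fails for every $\mu>0$. Theorem 3.2 applies when $\pi$ is small.

**A factor is necessary for earlier iterates.** Choose $\pi$ not to be a power of $1-\alpha$, and let $w_1=\pi/(2(1-\alpha))$. Specify the gradients through these transitions:

- From the point $w_1$, move to $1/2$ with probability $\pi$ and to $0$ otherwise.
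- From $0$, move to each of $\pm2$ with probability $\pi/2$ and stay otherwise.
- From any other point, take an exact gradient step.

These gradients are unbiased, with $K_G=1$, $K=4\pi/\alpha^2$, and $\lambda_k=4\pi$. The orbit of $1/2$ never meets $w_1$ or $0$. Hence, for $T\ge2$,
$$\mathbb E[f(w_2)\mid\tau>T]=\frac{\pi/8}{\pi+(1-\pi)^{T-1}}.$$
This grows exponentially in $T$, at a rate comparable to $\lambda_k$, until it approaches $1/8$. Yet $u_2=O(\pi)$. So (3) is false for $k<T$ without the conditional-moment hypothesis, and an exponential factor such as the one in (4) cannot be avoided.

## 5 Conclusion

Under a $p$-th moment bound and unbiased gradients, the optimal escape constant for a PL basin is $K/R_*^p$. The last iterate keeps its rate-plus-floor guarantee under conditioning on survival, at every horizon.

Two questions remain open. For non-isolated minimizers and horizons of order $\alpha^{-p}$ or longer, (6) holds, but we have not determined the exact worst case, because the iterates can travel along $\mathcal S$. We also do not know the best threshold $\alpha_0$ for a general attraction set.

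# Appendix

## A Notation and mathematical preliminaries

### A.1 Reduction to the Euclidean metric

The substitutions $w\mapsto\mathbf M^{1/2}w$ and $g\mapsto\mathbf M^{-1/2}g$ preserve all constants in the assumptions. We therefore take $\mathbf M=\mathbf I$ and write $L=\hat L$ and $R_0=r/\sqrt\kappa$.

The set $\mathcal S$ is closed, because its closure lies in $\mathcal N_r\subset\mathcal V$. Also $\nabla f=0$ on $\mathcal S$. Hence, on $\mathcal N_r$,
$$f\le\tfrac L2D^2\le\kappa B,\qquad \|\nabla f\|\le LD\le Lr,\qquad \|\nabla f\|^2\le2\kappa Lf. \tag{9}$$
Since $\mathcal N_r\neq\mathbb R^d$, the continuous function $D$ takes the value $r$ and all slightly larger values. On $\{D=r\}$ we have $f\ge B$, so $\kappa\ge1$.

Kirszbraun's theorem extends a Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ to the whole space with the same constant. Let $X$ be such an extension of $-\nabla F|_{\mathcal N_r}$, and let $\varphi_t$ be its flow. Then
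$$\mathcal A=\bigcap_{t\ge0}\varphi_t^{-1}(\mathcal N_r),$$
so $\mathcal A$ is closed and forward invariant.

We also use the standard inequality
$$\|x+v\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,v\rangle+c_p\big(\mathbf 1_{p>2}\|x\|^{p-2}\|v\|^2+\|v\|^p\big), \tag{10}$$
where $c_p$ depends only on $p$ and the linear term is zero at $x=0$. For $p\le2$ it follows from the $(p-1)$-Hölder continuity of the gradient of $\|\cdot\|^p$. For $p>2$ it follows from Taylor's theorem, since the Hessian has norm $p(p-1)\|x\|^{p-2}$.

### A.2 Three lemmas

For $0\le b\le B$, let $f_b$ equal $f$ on $\mathcal N_r$ and $b$ elsewhere. For $w\in\mathcal N_r$, put
$$Q_\chi(w,v)=f(w)+\langle\nabla f(w),v\rangle+\tfrac12\chi L\|v\|^2.$$

**Lemma A.1 (Descent across the boundary).** Let $w\in\mathcal N_r$ and $v\in\mathbb R^d$.

(i) If $f(w)<B$, then $f_B(w+v)\le Q_1(w,v)$.

(ii) If $b<B$ and $\chi=\kappa B/(B-b)$, then $f_b(w+v)\le Q_\chi(w,v)$.

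(iii) If $1<q\le2$, then $f_{B/2}(w+v)\le f(w)+\langle\nabla f(w),v\rangle+2\kappa Lr^{2-q}\|v\|^q$.

*Proof.* When $w+v\in\mathcal N_r$, parts (i) and (ii) follow from smoothness on the convex set $\mathcal V$. For these two parts, suppose then that $w+v\notin\mathcal N_r$.

(i) We have $D(w)<r$, so $D(w+tv)=r$ for some $t\in(0,1)$. Convexity of $Q_1(w,\cdot)$ gives
$$B\le f(w+tv)\le Q_1(w,tv)\le(1-t)f(w)+tQ_1(w,v).$$
Since $f(w)<B$, it follows that $Q_1(w,v)\ge B$.

(ii) If $f(w)<B$, use (i). Otherwise, by (9),
$$Q_\chi(w,v)\ge f(w)-\frac{\|\nabla f(w)\|^2}{2\chi L}\ge\Big(1-\frac\kappa\chi\Big)f(w)=\frac bBf(w)\ge b.$$

(iii) For $\|v\|\le r$, use (ii) with $\chi=2\kappa$. For $\|v\|>r$, the left side is at most $Lr^2/2$, and the right side is at least $-Lr\|v\|+2Lr\|v\|\ge Lr^2$. ∎

**Lemma A.2 (Survival, after Kushner).** Let $h_k:\mathbb R^d\to[0,1]$ be Borel and let $\ell_k\in[0,1]$. Suppose that $\mathbb E[h_{k+1}(w_{k+1})\mid\mathcal F_k]\ge(1-\ell_k)h_k(w_k)$ whenever $h_k(w_k)>0$. Then
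$$\mathbb P\big(h_j(w_j)>0\text{ for }k\le j\le T\mid\mathcal F_k\big)\ge h_k(w_k)\prod_{j=k}^{T-1}(1-\ell_j).$$

*Proof.* Let $Z_n=h_n(w_n)\mathbf 1\{h_j(w_j)>0\text{ for }k\le j<n\}$. Then $\mathbb E[Z_{n+1}\mid\mathcal F_n]\ge(1-\ell_n)Z_n$. Iterate this inequality, and note that $Z_T$ is at most the indicator of the event in question. ∎

**Lemma A.3 (Conditioning).** Let $\Omega_k\in\mathcal F_k$ be decreasing events with $\mathbb P(\Omega_1)=1$ and $w_k\in\mathcal N_r$ on $\Omega_k$. Let $z_1=f(w_1)$ and $z_{k+1}=a_kz_k+c_k$, with constants $a_k,c_k\ge0$. Suppose random variables $Y_k$ satisfy

- $\mathbb E[Y_k\mid\mathcal F_k]\le a_kf(w_k)+c_k$ on $\Omega_k$;
- $Y_k\ge f(w_{k+1})$ on $\Omega_{k+1}$;
- $Y_k\ge z_{k+1}$ on $\Omega_k\setminus\Omega_{k+1}$.

Then $\mathbb E[f(w_k)\mathbf 1_{\Omega_k}]\le z_k\mathbb P(\Omega_k)$ for all $k$.

*Proof.* The hypotheses give
$$\mathbb E[(f(w_{k+1})-z_{k+1})\mathbf 1_{\Omega_{k+1}}]\le\mathbb E[(Y_k-z_{k+1})\mathbf 1_{\Omega_k}]\le a_k\,\mathbb E[(f(w_k)-z_k)\mathbf 1_{\Omega_k}].$$
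The last expectation is zero at $k=1$, and the claim follows by induction. ∎

## B Proofs of the main results

### B.1 Proof of Lemma 3.1

The objective decreases along the gradient flow. A trajectory starting in $\mathcal B$ therefore never reaches $\{D=r\}$, which gives $\mathcal B\subseteq\mathcal A\subseteq\mathcal N_r$. By (9), $D(w)<R_0$ implies $f(w)<B$. These inclusions give the inequalities between the radii.

If $F$ is convex, the distance to each fixed minimizer is nonincreasing along the gradient flow. Hence $\mathcal A=\mathcal N_r$ and $R_*=r$. ∎

### B.2 Proof of Theorem 3.2

Write $v_k=-\alpha_kg_k$ and $x_k=f(w_k)/B$. On $\{w_k\in\mathcal N_r\}$, Assumptions 1 and 4 and the stepsize condition give
$$\mathbb E[Q_1(w_k,v_k)\mid\mathcal F_k]\le f(w_k)-\tfrac12\alpha_k\mu\|\nabla f(w_k)\|^2+\lambda_kB\le(1-\rho_k)f(w_k)+\lambda_kB. \tag{11}$$
Since $\lambda_k\le\rho_k<1$, induction gives $u_k<B$.

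**Survival.** Let $h=1-f/B$ on $\mathcal B$ and $h=0$ elsewhere. If $w_k\in\mathcal B$, Lemma A.1(i) gives $h(w_{k+1})\ge1-Q_1(w_k,v_k)/B$. By (11),
$$\mathbb E[h(w_{k+1})\mid\mathcal F_k]\ge1-(1-\rho_k)x_k-\lambda_k\ge(1-\lambda_k)h(w_k).$$
Lemma A.2 proves (a).

**The last iterate.** We apply Lemma A.3 with $z_k=u_k$, $a_k=1-\rho_k$, and $c_k=\lambda_kB$.

For $\Omega_k=\{\sigma>k\}$, take $Y_k=Q_1(w_k,v_k)$. The hypotheses follow from (11) and Lemma A.1(i), because $f_B\ge B>u_{k+1}$ outside $\mathcal B$.

For $\Omega_k=\{\tau>k\}$, the condition in (c) gives $\lambda_k/\rho_k\le1/\chi\le1/2$. Hence $u_k\le b$ for all $k$. Take $Y_k=Q_1(w_k,v_k)$ when $f(w_k)<B$, and $Y_k=Q_\chi(w_k,v_k)$ otherwise. In the second case $\|\nabla f(w_k)\|^2\ge2\hat\mu B$, so
$$\mathbb E[Y_k\mid\mathcal F_k]\le f(w_k)-\alpha_k\Big[\mu-\frac{\alpha_k\chi L}2\Big(K_G+\frac K{2\hat\mu B}\Big)\Big]\|\nabla f(w_k)\|^2\le(1-\rho_k)f(w_k).$$
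In both cases $Y_k\ge f_b(w_{k+1})$ by Lemma A.1, so Lemma A.3 applies again.

For either choice of events we have shown
$$\mathbb E[f(w_k)\mathbf 1_{\Omega_k}]\le u_k\mathbb P(\Omega_k). \tag{12}$$
This is the first bound in (4).

**Earlier iterates.** On $\mathcal N_r$ we have $h\ge1-f/B$. Lemma A.2 and (12) therefore give
$$\mathbb P(\Omega_T)\ge\mathbb E[h(w_k)\mathbf 1_{\Omega_k}]\prod_{j=k}^{T-1}(1-\lambda_j)\ge\mathbb P(\Omega_k)\Pi_{k,T}.$$
Also $\mathbb E[f(w_k)\mathbf 1_{\Omega_T}]\le u_k\mathbb P(\Omega_k)$ by (12). Dividing proves the second bound in (4).

**The time average.** Let $c=2$ in case (b) and $c=1+\kappa$ in case (c). On $\Omega_k$ we have $1\le1+x_k\le c$ and $Y_k\ge0$. Thus, on $\Omega_k$,
$$\mathbb E[(1+x_{k+1})\mathbf 1_{\Omega_{k+1}}\mid\mathcal F_k]\le1+x_k-\rho_kx_k+\lambda_k\le(1+x_k)e^{\lambda_k-\rho_kx_k/c}.$$
It follows that $\mathbf 1_{\Omega_k}(1+x_k)\exp\big(\sum_{j<k}(\rho_jx_j/c-\lambda_j)\big)$ is a supermartingale. Therefore
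$$\mathbb E\Big[\mathbf 1_{\Omega_T}\exp\Big(\frac1c\sum_{j<T}\rho_jx_j\Big)\Big]\le\exp\Big(x_1+\sum_{j<T}\lambda_j\Big)\le\frac1{\Pi_{1,T}}.$$
Divide by $\mathbb P(\Omega_T)\ge\Pi_{1,T}$ and apply Jensen's inequality. This gives (5) with constant $2c$. ∎

### B.3 Proof of Theorem 3.3

In this subsection, a *constant* depends only on the parameters listed in the theorem and on a margin $\theta\in(0,R_0/4]$, which is chosen at the end. Put
$$m(w)=\operatorname{dist}(w,\mathcal W^c),\qquad \mathcal W_\theta=\{m\ge\theta\},\qquad G=(K+K_G(Lr)^p)^{1/p}.$$
Then $\mathcal N_{R-\theta}\subseteq\mathcal W_\theta$. On $\{w_k\in\mathcal N_r\}$, we have $\mathbb E[\|g_k\|^p\mid\mathcal F_k]\le G^p$.

We first enclose $\mathcal W_\theta$ in a set toward which the mean update points strictly.

**Lemma B.1 (Trapping set).** There are constants $\delta,\zeta>0$ and a closed set $\mathcal G\supseteq\mathcal W_\theta$ such that $s(w)=\operatorname{dist}(w,\mathcal G)$ satisfies the following.

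(T1) If $s(w)<\delta$, then $w\in\mathcal N_r$.

(T2) If $0<s(w_k)<\delta$ and $y$ is a point of $\mathcal G$ nearest to $w_k$, then $\langle\bar g_k,w_k-y\rangle\ge\zeta s(w_k)$.

*Proof for $\mathcal W=\mathcal A$.* If $z\notin\mathcal A$ and $t\ge0$, then $\varphi_{-t}(z)\notin\mathcal A$. The map $\varphi_{-t}$ is $e^{Lt}$-Lipschitz, so $m(w)\le e^{Lt}\|\varphi_t(w)-z\|$. Taking the infimum over $z$ gives
$$m(\varphi_t(w))\ge e^{-Lt}m(w). \tag{13}$$
For $w\in\mathcal A$, the PL inequality gives $f(\varphi_t(w))\le e^{-2\hat\mu t}\kappa B$. Hence $D(\varphi_t(w))\le\sqrt\kappa\,re^{-\hat\mu t}$. Set
$$t_0=\hat\mu^{-1}\log(\sqrt\kappa\,r/\theta),\qquad \delta=\tfrac12\theta e^{-2Lt_0},\qquad \zeta=L\delta.$$

Consider all paths $\dot x=X(x)+e(t)$ with $x(0)\in\mathcal W_\theta$, where $e$ is piecewise constant and $\|e\|\le2L\delta$. Let $\mathcal G$ be the closure of the union of these paths over $t\ge0$. For $t\le t_0$, Grönwall's inequality gives
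$$\|x(t)-\varphi_t(x(0))\|\le2\delta(e^{Lt_0}-1)=\theta e^{-Lt_0}-2\delta.$$
By (13), $m(x(t))\ge2\delta$ on $[0,t_0]$. Moreover $D(x(t_0))\le2\theta\le R-\theta$, so $x(t_0)\in\mathcal W_\theta$. Repeating the argument on successive intervals shows that $m\ge2\delta$ on $\mathcal G$. This proves (T1).

For (T2), let $n=(w_k-y)/s(w_k)$. The solution of $\dot x=X(x)+2L\delta n$ from $y$ stays in $\mathcal G$. For points on the paths above this follows by concatenation, and it extends to their closure by continuous dependence on the initial point. Thus $\|w_k-x(t)\|\ge\|w_k-y\|$ for $t\ge0$. Differentiating at $t=0$ gives $\langle X(y),n\rangle\le-2L\delta$. Since $\bar g_k=-X(w_k)$,
$$\langle\bar g_k,n\rangle\ge2L\delta-Ls(w_k)\ge\zeta.$$

*Proof for $\mathcal W=\mathcal B$.* Set
$$a=\sqrt{\hat\mu B},\qquad t=\min\{\theta/2,a/L\},\qquad B'=\max\{B/2,\,B-ta/2\},$$
$$\mathcal G=\{w\in\mathcal N_r:f(w)\le B'\},\qquad \delta=\min\Big\{\frac{B-B'}{Lr},\frac{\mu a^2}{2GL}\Big\},\qquad \zeta=\frac{\mu a^2}{2Lr}.$$
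On $\mathcal N_r$, the inequality $f\ge B/2$ implies $\|\nabla f\|\ge a$. If $w\in\mathcal W_\theta$ and $f(w)\ge B/2$, the point $w+t\nabla f(w)/\|\nabla f(w)\|$ lies in $\mathcal B$. Smoothness then gives
$$B>f(w)+ta-\tfrac12Lt^2\ge f(w)+\tfrac12ta.$$
Hence $\mathcal W_\theta\subseteq\mathcal G$.

Suppose a segment of length less than $\delta$, starting in $\mathcal G$, reached $\{D=r\}$. At the first such point, (9) would give $f<B'+Lr\delta\le B$, a contradiction. This proves (T1).

In (T2), we have $f(w_k)>B'\ge B/2$. The point $y$ is interior to $\mathcal N_r$, and $f(y)=B'$, since otherwise $y$ would be interior to $\mathcal G$. Thus $\nabla f(y)\ne0$, and the first-order optimality condition gives $w_k-y=s(w_k)\nabla f(y)/\|\nabla f(y)\|$. Finally,
$$\langle\bar g_k,\nabla f(y)\rangle\ge\mu\|\nabla f(w_k)\|^2-GL\delta\ge\tfrac12\mu a^2,\qquad\|\nabla f(y)\|\le Lr.$$
Together these prove (T2). ∎

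For convex $F$ and $\mathcal W=\mathcal A$, one can instead take $\mathcal G=\mathcal W_\theta=\mathcal N_{r-\theta}$, $\delta=\theta$, and $\zeta=\alpha_{\rm QG}(r-\theta)/2$. Indeed, $\mathcal S$ is then convex, $y$ lies on the segment from $w_k$ to its projection $w_*$ onto $\mathcal S$, and $\langle\nabla f(w_k),w_k-w_*\rangle\ge f(w_k)\ge\frac12\alpha_{\rm QG}D(w_k)^2$. This choice gives the polynomial dependence stated in Section 3.2.

**Step 1: Distance to the trapping set.** Let $\psi=\min\{1,(s/\delta)^p\}$. Suppose $s:=s(w_k)<\delta$, and choose a nearest point $y$ measurably. Applying (10) to $x=w_k-y$ and $v=-\alpha_kg_k$, and using (T2), gives
$$\mathbb E[s(w_{k+1})^p\mid\mathcal F_k]\le s^p-p\alpha_k\zeta s^{p-1}+\mathbf 1_{p>2}\,c_pG^2\alpha_k^2s^{p-2}+c_pG^p\alpha_k^p.$$
For $p>2$, the two middle terms have a nonpositive sum unless $s\le c_pG^2\alpha_k/(p\zeta)$. In that case their sum is at most a constant times $\alpha_k^p$. Thus, for every $p>1$, there is a constant $A>0$ such that
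$$\mathbb E[\psi(w_{k+1})\mid\mathcal F_k]\le\psi(w_k)+A\alpha_k^p\qquad\text{when }s(w_k)<\delta. \tag{14}$$

**Step 2: The objective.** Let $\phi=f_{B/2}$, $q=\min\{p,2\}$, and $A'=2\kappa Lr^{2-q}G^q$. Lemma A.1(iii) and Assumptions 1 and 4 give
$$\mathbb E[\phi(w_{k+1})\mid\mathcal F_k]\le(1-2\rho_k)f(w_k)+A'\alpha_k^q\qquad\text{when }w_k\in\mathcal N_r. \tag{15}$$

**Step 3: Combining the two.** Away from $\mathcal S$, a small multiple of the descent in (15) cancels the error in (14). Define
$$\gamma_0=\tfrac12\mu\hat\mu\alpha_{\rm QG}\theta^2,\qquad \eta_k=A\alpha_k^{p-1}/\gamma_0,\qquad h_k=(1-\psi-\eta_k\phi)_+,$$
$$\pi_k=\frac{K+K_G(L\theta)^p}{(R-2\theta)^p}\,\alpha_k^p,\qquad \ell_k=\pi_k+\eta_kA'\alpha_k^q.$$
Since $p,q>1$ and $R-2\theta\ge R_0/2$, a small enough constant $\alpha_0$ ensures
$$A'\alpha_k^q\le\min\{\gamma_0\alpha_k,\rho_kB\},\qquad \ell_k\le2\rho_k<1. \tag{16}$$
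The stepsizes are nonincreasing, so $h_{k+1}\ge h_k\ge1-\psi-\eta_k\phi$. Suppose $h_k(w_k)>0$. Then $s(w_k)<\delta$, and so $w_k\in\mathcal N_r$. There are two cases.

If $D(w_k)>\theta$, quadratic growth gives $\rho_kf(w_k)\ge\gamma_0\alpha_k$. By (14)–(16),
$$\mathbb E[h_{k+1}(w_{k+1})\mid\mathcal F_k]\ge h_k(w_k)-A\alpha_k^p+\eta_k(2\gamma_0\alpha_k-A'\alpha_k^q)\ge h_k(w_k).$$

If $D(w_k)\le\theta$, we use $\mathcal N_{R-\theta}\subseteq\mathcal G$. It gives $\psi(w_k)=0$, and also $\psi(w_{k+1})=0$ unless $\alpha_k\|g_k\|>R-2\theta$. By Markov's inequality, that event has conditional probability at most $\pi_k$. Hence, by (15) and (16),
$$\mathbb E[h_{k+1}(w_{k+1})\mid\mathcal F_k]\ge1-\ell_k-(1-2\rho_k)\eta_kf(w_k)\ge(1-\ell_k)h_k(w_k).$$

Lemma A.2 now gives, for $w_1\in\mathcal W_\theta$,
$$\mathbb P(\tau>T)\ge(1-\eta_1f(w_1))\prod_{k<T}(1-\ell_k). \tag{17}$$

**Step 4: Choice of constants.** Choose $\theta\le\min\{\varepsilon r,R_0/4\}$ so that
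$$\big(1+K_G(L\theta)^p/K\big)(1-2\theta/R_0)^{-p}\le1+\varepsilon/2.$$
Then
$$\ell_k\le(1+\varepsilon/2)\frac{K\alpha_k^p}{R^p}+\frac{AA'}{\gamma_0}\alpha_k^{p+q-1}.$$
Set $\Gamma=\max\{A/\gamma_0,A'\}$. Because $q>1$ and $R_0\le R\le r$, we can decrease $\alpha_0$, using only the listed parameters, so that
$$-\log(1-\ell_k)\le(1+\varepsilon)K\alpha_k^p/R^p\qquad\text{and}\qquad\Gamma\alpha_0^{p-1}\kappa B<1.$$
Then (17) implies (6).

**Step 5: Conditional convergence.** Suppose $f(w_1)\le B/2$. Let $z_1=f(w_1)$ and $z_{k+1}=(1-2\rho_k)z_k+A'\alpha_k^q$. By (16), $z_k\le B/2$ for all $k$. Apply Lemma A.3 with $\Omega_k=\{\tau>k\}$ and $Y_k=\phi(w_{k+1})$, using (15) and the fact that $\phi=B/2$ outside $\mathcal N_r$. This gives $\mathbb E[f(w_T)\mid\tau>T]\le z_T\le\tilde u_T$. ∎

### B.4 Proof of Theorem 3.4

Every $w_1\in\mathcal S$ has $f(w_1)=0$ and $\operatorname{dist}(w_1,\mathcal A^c)\ge R_0$. Theorem 3.3 therefore applies for all small $\varepsilon$, and the limit superior in (8) is at most $K/R_*^p$. Summing (6) over $T$ also gives $\mathbb E\tau\ge(1-o(1))R_*^p/(K\alpha^p)$, uniformly over the class. We now construct gradients that match these bounds.

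**The gradients.** Fix $0<\theta<\min\{R_*/2,K^{1/p}/(2L)\}$. Choose $w_*\in\mathcal S$ and $z\notin\mathcal A$ such that $v=z-w_*$ has norm less than $R_*+\theta$. Choose $t_1\ge0$ with $\varphi_{t_1}(z)\notin\mathcal N_r$. Let $Z$ be the closed ball of radius $\theta$ about $w_*$, and set
$$\pi=\alpha^p(K^{1/p}-2L\theta)^p/\|v\|^p.$$
With i.i.d. $\xi_k\sim\operatorname{Bernoulli}(\pi)$, define
$$g(w,\xi)=\begin{cases}\nabla F(w)-(\xi-\pi)v/\alpha,&w\in Z,\\ -X(w),&w\notin Z.\end{cases}$$
These gradients are unbiased. On $\mathcal N_r\setminus Z$, Assumption 4 holds because $K_G\ge1$. On $Z$, Minkowski's inequality and $\mathbb E|\xi-\pi|^p\le\pi+\pi^p$ give
$$(\mathbb E\|g\|^p)^{1/p}\le L\theta+(K^{1/p}-2L\theta)(1+\pi^{p-1})^{1/p}\le K^{1/p}$$
for small $\alpha$. Start from $w_1=w_*$.

**Before the first jump.** Put $e=\pi v/\alpha$, so that $\|e\|=O(\alpha^{p-1})$. While all samples are zero and the path remains in $Z$, the iterates follow
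$$x_1=w_*,\qquad x_{k+1}=x_k-\alpha(\nabla F(x_k)+e).$$
For small $\alpha$, we have $\alpha\max\{L,\hat\mu\}\le1$, and $x_k\in Z$ implies $x_{k+1}\in\mathcal N_r$. Smoothness and the PL inequality then give
$$f(x_{k+1})\le f(x_k)-\tfrac\alpha2\|\nabla f(x_k)\|^2+\tfrac\alpha2\|e\|^2\le(1-\alpha\hat\mu)f(x_k)+\tfrac\alpha2\|e\|^2.$$
Thus, if $x_1,\dots,x_k\in Z$, then $f(x_j)\le\|e\|^2/(2\hat\mu)$ for $j\le k+1$. Quadratic growth and (9) give $D(x_j)=O(\alpha^{p-1})$ for $j\le k+1$ and $\|x_{j+1}-x_j\|=O(\alpha^p)$ for $j\le k$. The implied constants do not depend on $j$ or $k$.

For $k<T$, it follows that $\|x_{k+1}-w_*\|$ is $O(\alpha^pT)$ in case (i) and $O(\alpha^{p-1})$ in case (ii). Both bounds tend to zero. By induction the path stays in $Z$, and $\max_{k\le T}\|x_k-w_*\|\to0$.

**After the first jump.** If the first nonzero sample has index $k<T$, then
$$w_{k+1}=x_{k+1}+v=z+o(1),$$
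uniformly in $k$. For $0\le t\le t_1$, the point $\varphi_t(z)$ lies outside $\mathcal A$, so its distance from $w_*$ is at least $R_*>2\theta$.

Euler's method for the Lipschitz field $X$, started at $z+o(1)$, converges to $\varphi_t(z)$ uniformly on bounded time intervals. For small $\alpha$, its first $n=\lceil t_1/\alpha\rceil$ steps therefore avoid $Z$ and end outside the closed set $\mathcal N_r$. Outside $Z$, these steps are exactly the SGD steps. Hence $\tau\le k+1+n$, and
$$\mathbb P(\tau>T)\le(1-\pi)^{T-1-n}. \tag{18}$$
Since $\alpha T\to\infty$, we have $n=o(T)$. Therefore
$$\liminf\frac{-\log\mathcal P(\alpha,T)}{\alpha^pT}\ge\frac{(K^{1/p}-2L\theta)^p}{(R_*+\theta)^p}.$$
Letting $\theta\to0$ proves (8).

In case (ii), once $\alpha$ is small, (18) holds for all $T\ge n+1$ simultaneously. Summing gives $\mathbb E\tau\le n+1+1/\pi$. Since $n=o(\alpha^{-p})$, letting $\alpha\to0$ and then $\theta\to0$ proves the claim about the mean exit time. ∎

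### B.5 Proof of Proposition 4.1

After the reduction to $\mathbf M=\mathbf I$, let $e_1,e_2$ be orthonormal eigenvectors of $\mathbf H$ for its largest and smallest eigenvalues. For small $\theta>0$, put
$$\mathbf J=e_1e_2^\top-e_2e_1^\top,\qquad z=(R_0+\theta)e_1.$$
The solution of $\dot x=-\mathbf J\mathbf Hx$ from $z$ traces the ellipse $\{F=F(z)\}$ in the plane of $e_1$ and $e_2$. Its norm is always at least $\|z\|$, and it reaches $\sqrt\kappa\|z\|>r$.

Let $X_\omega(x)=-(\mathbf I+\omega\mathbf J)\mathbf Hx$. As $\omega\to\infty$, the flow of $X_\omega$ from $z$ at time $t/\omega$ converges to this solution at time $t$, uniformly for bounded $t$. Fix $\omega$ so large that the flow leaves $\mathcal N_r$ while keeping norm greater than $R_0$.

Use the gradients of Appendix B.4 inside $Z$, with $w_*=0$ and $v=z$. Outside $Z$, use $g=-X_\omega$. Since $\mathbf J$ is skew-symmetric and has norm one, Assumption 4 holds with $\mu=1$ and $K_G=(1+\omega^2)^{p/2}$.

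The analysis before the first jump is unchanged. After it, the iterates follow Euler's method for $X_\omega$, avoid $Z$, and exit within $n=O(1/\alpha)$ steps. Thus (18) holds, and the limit inferior is at least $(K^{1/p}-2L\theta)^p/(R_0+\theta)^p$. Since $R_{\mathcal B}=R_0$, a sufficiently small $\theta$ completes the proof. ∎
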